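# The Largest Values of the Differential Distance Correlation for Random Vectors with a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential distance correlation $DDC_n(X,Y)$ of Liu and Shang tends to 1 when a variable $Y\in\mathbb R$ determines an integrable, non-degenerate vector $X\in\mathbb R^p$. We study how fast this can happen when $p\ge3$ and $X$ has a density and a finite second moment. For every $Y$, the lower limit of $n^{1/p}(1-DDC_n)$ is at least an explicit positive constant. Our main result shows how close a single $Y$ can stay to this constant over all large sample sizes. For sufficiently large $p$, the upper limit always exceeds the constant by a factor of at least $1+cp^{-2/3}$, and we construct a $Y$ for which the factor is at most $1+Cp^{-2/3}(\log p)^{1/3}$. In contrast, for $X$ uniform on a cube, a factor $1+O(\log p/p)$ is attainable along a subsequence of sample sizes. Moreover, for standard normal $X$, the supremum over $Y$ of the mean of the coefficient is $1-(1+o(1))n^{-1/p}$ as $p\to\infty$, uniformly in $n\ge2$.

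## 1. Introduction

A coefficient of functional dependence should be close to one when the dependence is perfect. For the rank coefficient of Chatterjee (2021), a monotone relation without ties gives the value $1-3/(n+1)$. Deb et al. (2020) treated vector responses by means of kernels and geometric graphs, and gave upper bounds on the rate of convergence in terms of the intrinsic dimension of the predictor. Liu and Shang (2025) introduced the differential distance correlation for a vector $X\in\mathbb R^p$ and a scalar $Y$. They proved strong consistency under a first moment condition, with limit 1 exactly when $Y$ determines $X$. Their theorem gives no rate, so it does not say which values the coefficient can reach at a given sample size.

The gap $1-DDC_n$ is a normalized length of the path through $X_1,\dots,X_n$ in the order of the $Y_i$. This path is no shorter than the shortest one. For a compactly supported density $g$, the shortest path has length asymptotic to $\beta_pn^{1-1/p}\int g^{1-1/p}$ (Beardwood et al., 1959), where $\beta_p\sim\sqrt{p/(2\pi e)}$ (Rhee, 1992). Orders fixed before the points are drawn have been studied in three settings. Platzman and Bartholdi (1989) and Gao and Steele (1994) analyzed self-similar space-filling curves in the plane. Bertsimas et al. (1990) and Bowler et al. (2003) considered orders tuned to one expected sample size. Hajiaghayi et al. (2006) and Kravaris (2024) proved lower bounds for all planar orders on adversarial point sets.

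However, these settings differ from that of the consistency theorem. There the order is arbitrary, the points are random, and one joint law must serve every sample size.

In this paper, we find the cost of this last requirement in high dimension, up to a factor $(\log p)^{1/3}$. Suppose that $p\ge3$ and that $X$ has a density and a finite second moment. A rearrangement argument gives a benchmark lower bound for $1-DDC_n$, which is larger than the shortest-path bound by a factor tending to $\sqrt2$. We then prove, for large $p$, that every $Y$ misses the benchmark by a relative amount of at least $cp^{-2/3}$ at infinitely many sample sizes. Conversely, one function $Y=\psi_p(X)$, which does not depend on the law of $X$, asymptotically misses it by at most $Cp^{-2/3}(\log p)^{1/3}$. We know of no earlier bound of either kind.

Section 2 states the two theorems. Section 3 treats the normal and uniform distributions. Section 4 discusses limitations, and Section 5 concludes. The longer proofs are in the Appendix.

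## 2. Bounds for the Differential Distance Correlation

### 2.1. Definitions and Lower Bounds

For a law $\nu$ on $\mathbb R^p$, let $\Delta(\nu)=\iint\|x-x'\|\,d\nu\,d\nu$. We write $\Delta$ for its value at the law of $X$. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Order the first $n$ of them by $Y_i$, breaking ties by independent uniform labels attached to the observations. Put

$$L_n=\sum_{i=1}^{n-1}\|X_{(i)}-X_{(i+1)}\|,\qquad Q_n=\frac{L_n}{n-1},\qquad \hat\Delta_n=\binom n2^{-1}\sum_{i<j}\|X_i-X_j\|.$$

The coefficient of Liu and Shang (2025) is $DDC_n(X,Y)=1-Q_n/\hat\Delta_n$.

Let $v_p$ be the volume of the unit ball, and let $m_p$ be the mean distance between two independent uniform points in it. The squared distance has mean $2p/(p+2)$ and variance $O(1/p)$, so $m_p=\sqrt2+O(1/p)$. Define

$$b_p=m_pv_p^{-1/p},\qquad \kappa_p=\tfrac12\,\Gamma(3+1/p)\,b_p .$$

By Stirling's formula, both constants equal

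$$\sqrt{p/(\pi e)}\,\bigl(1+O(\log p/p)\bigr).\tag{1}$$

Throughout, $c$, $C$ and $p_0$ are positive absolute constants, whose values may change from line to line.

**Definition 1.** Let $p\ge3$, and let $X$ have a density $g$ and satisfy $E\|X\|^2<\infty$. Then $H=\int g^{1-1/p}$ is finite by Hölder's inequality. The *normalized gap* is

$$R_n(X,Y)=\frac{\Delta}{\kappa_pH}\;n^{1/p}\bigl(1-DDC_n(X,Y)\bigr).$$

**Theorem 1.** *Let $X\in\mathbb R^p$ have a density and a finite second moment, and let $Y$ be any real random variable on the same probability space.*

*(i) If $p\ge3$, then $\liminf_nR_n(X,Y)\ge1$ almost surely.*

*(ii) If $p\ge p_0$, then $\limsup_nR_n(X,Y)\ge1+c\,p^{-2/3}$ almost surely.*

Part (i) is the benchmark. For comparison, $\kappa_3=0.886\ldots$, while the shortest-path constant is estimated numerically as $\beta_3\approx0.698$ (Cerf et al., 1997). Part (ii) is the main lower bound.

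### 2.2. Another Expression for the Mean

Let $U_i$ be the randomized probability integral transform of $Y_i$, formed with its tie-breaking label. The $U_i$ are uniform on $[0,1]$ and give the same order. For an interval $I$, let $\nu_I$ be the law of $X$ given $U\in I$.

**Lemma 1.** *Let $n\ge2$, and let $\mathcal I$ consist of the $n-1$ intervals into which $U_3,\dots,U_n$ cut $[0,1]$. For every symmetric measurable $h$ such that $h(X_1,X_2)$ is nonnegative or integrable,*

$$E\sum_{i=1}^{n-1}h(X_{(i)},X_{(i+1)})=\binom n2E\sum_{I\in\mathcal I}|I|^2\iint h\,d\nu_I\,d\nu_I.\tag{2}$$

**Proof.** Observations 1 and 2 are adjacent exactly when $U_1$ and $U_2$ lie in the same member of $\mathcal I$. Condition on $\mathcal I$ and use exchangeability. ∎

For square-integrable $\varphi$ and $h(x,x')=\langle\varphi(x),\varphi(x')\rangle$, the right side of (2) is nonnegative. Hence

$$E\sum_i\|\varphi(X_{(i)})-\varphi(X_{(i+1)})\|^2\le E\sum_i\bigl(\|\varphi(X_{(i)})\|^2+\|\varphi(X_{(i+1)})\|^2\bigr).\tag{3}$$

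Now let $Y=\psi(X)$ with $\psi$ injective. Suppose that the range of $X$ is divided into finitely many cells that are consecutive in the order of $\psi$. Suppose also that each cell lies within distance $r$ of a chosen center, and that the path through the centers has length at most $\Lambda$. Let $\varphi(x)$ be $x$ minus its center. Then (3), the Cauchy–Schwarz inequality and the triangle inequality give

$$EL_n\le\sqrt2\,nr+\Lambda.\tag{4}$$

Formula (2) also suggests the proof of Theorem 1. To approach the benchmark, the laws $\nu_I$ must resemble uniform laws on balls, so each must be concentrated near a sphere. If this holds at many scales, then the law attached to a short interval is concentrated near many spheres at once. Their intersection has too little volume to carry it.

### 2.3. A Nearly Optimal Construction

**Theorem 2.** *For every $p\ge p_0$ there is a Borel injection $\psi_p:\mathbb R^p\to\mathbb R$ with the following property. For every $X\in\mathbb R^p$ with a density and a finite second moment,*

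$$\limsup_{n\to\infty}R_n\bigl(X,\psi_p(X)\bigr)\le1+C\,p^{-2/3}(\log p)^{1/3}\quad\text{almost surely.}$$

The upper limit of $R_n$ is almost surely constant (Lemma 5). Thus, for every such $X$ and $p\ge p_0$,

$$c\,p^{-2/3}\ \le\ \inf_Y\limsup_{n\to\infty}R_n(X,Y)-1\ \le\ C\,p^{-2/3}(\log p)^{1/3}.\tag{5}$$

The construction uses ideas from random tree codes (Jelinek, 1969) and from the successive refinement of Gaussian sources (Equitz and Cover, 1991). The centers of the cells form a branching random walk, and each point follows a branch that stays in a narrow tube. The choice of width $K^{1/3}$ for $K$ generations, and its second moment analysis, come from the theory of consistent minimal displacement (Fang and Zeitouni, 2010; Faraud et al., 2012). We add a pruning step, which stops the losses from accumulating over infinitely many scales.

## 3. Examples

### Example 1. The Normal Distribution

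For normal data, the same construction is optimal to first order at every sample size.

**Proposition 1.** *Let $X\sim N(0,I_p)$ with $p\ge p_0$. Uniformly in $n\ge2$,*

$$\sup_YE\,DDC_n(X,Y)=1-n^{-1/p}\Bigl(1+O\bigl(\sqrt{\log p/p}\bigr)\Bigr),$$

*and the same formula holds for $E\,DDC_n(X,\psi_p(X))$.*

If $p\to\infty$ and $\log n=o(p)$, the supremum tends to zero, even though it includes variables $Y$ that determine $X$. A mean of $1/2$ requires at least $2^{(1+o(1))p}$ observations.

### Example 2. The Uniform Distribution

The upper limit in Theorem 1(ii) cannot be replaced by a lower limit.

**Proposition 2.** *Let $X$ be uniform on $[0,1)^p$ with $p\ge p_0$. There is a Borel injection $\psi$ such that $\liminf_nR_n(X,\psi(X))\le1+C\log p/p$ almost surely.*

Thus the term $p^{-2/3}$ is the cost of serving all sample sizes. By Theorem 1(ii), when $p$ is large, $R_n$ fails to converge for every $Y$ that does this well along a subsequence.

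## 4. Discussion

The bounds in (5) determine the exponent $2/3$, but they differ by $(\log p)^{1/3}$. This factor enters because our construction runs for about $p\log p$ generations between prunings. We have not removed it. The constants $c$, $C$ and $p_0$ are not explicit, and $\psi_p$ is obtained by an existence argument.

The density assumption excludes vectors that lie on a smooth curve, for which convergence to one can be much faster. On the other hand, the arc-tangent and sigmoid transformations proposed by Liu and Shang (2025) preserve the existence of a density. They therefore do not avoid Theorem 1.

Finally, our results concern the use of $DDC_n$ to measure strong dependence. They do not affect the validity of the independence test, and they are not lower bounds for other estimators of the population measure.

## 5. Conclusion

For a vector in dimension $p\ge3$ with a density and a finite second moment, the differential distance correlation cannot approach one faster than $n^{-1/p}$. For large $p$, the best constant that one joint law can maintain is $(\kappa_pH/\Delta)\bigl(1+p^{-2/3+o(1)}\bigr)$.

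## Appendix

We use the standard fact that Euclidean distance is of negative type: $\iint\|x-x'\|\,d\lambda\,d\lambda\le0$ for every finite signed measure $\lambda$ with total mass zero and a finite first moment. This follows from Lemma 1 of Székely et al. (2007).

### Proof of Theorem 1: The lower bounds

**Lemma 2.** *If $\nu$ has a density bounded by $t$, then $\Delta(\nu)\ge b_pt^{-1/p}$.*

**Proof.** Let $f$ be the density and $f^*$ its symmetric decreasing rearrangement. Let $\chi$ be the indicator of the centered ball of radius $s$, and let $u$ be the uniform density on the centered ball of volume $1/t$. Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) gives $\int f(\chi*f)\le\int f^*(\chi*f^*)$.

Among densities bounded by $t$, the integral against a symmetric decreasing function is maximized by $u$. Applying this twice gives $\int f^*(\chi*f^*)\le\int u(\chi*u)$. So $u$ minimizes $P(\|X_1-X_2\|>s)$ for every $s$. Integrate over $s$. ∎

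The next lemma is a stability version of Lemma 2.

**Lemma 3.** *Let $\nu$ have a finite mean and a density bounded by $(v_pr^p)^{-1}$. Put $\delta=\Delta(\nu)/(m_pr)-1+1/p$. There are a Borel set $G$ and a point $z$ such that $\|x-z\|\le Cr$ on $G$ and*

$$\nu(G^c)\le2\delta,\qquad\int_G(x-z)\,d\nu=0,\qquad\int_G\bigl|\|x-z\|^2-r^2\bigr|\,d\nu\le C\delta r^2 .$$

**Proof.** Scale so that $r=1$. If $\delta>1/2$, take $G=\emptyset$. Otherwise write $d=\Delta(\nu)$, so that $d\le C$ and $d^2=2+O(\delta)$. Set

$$D(x)=\int\|x-x'\|\,d\nu(x'),\qquad\Phi(x,x')=D(x)+D(x')-d-\|x-x'\|.$$

The kernel $\Phi$ is positive semidefinite by negative type, and it integrates to zero in each variable.

Suppose $|f|\le1$ and $\int f\,d\nu=0$. Lemma 2 applied to $(1\pm f)\nu$ gives

$$d\pm2\int fD\,d\nu-\iint f(x)f(x')\Phi\,d\nu\,d\nu\ \ge\ 2^{-1/p}m_p\ \ge\ (1-1/p)m_p .$$

For arbitrary $|f|\le1$, apply this to $(f-\int f\,d\nu)/2$. We obtain

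$$\int|D-d|\,d\nu\le\delta m_p,\qquad\iint f(x)f(x')\Phi\,d\nu\,d\nu\le4\delta m_p.\tag{6}$$

Let $G=\{D\le2d\}$. By (6), $\nu(G^c)\le\delta$ and $\int_{G^c}D\,d\nu\le2\delta d$. Since $\|x-x'\|\le D(x)+D(x')$, the diameter of $G$ is at most $4d$.

We next use Grothendieck's Gaussian sign argument. In (6), let $f$ be $1_G$ times the sign of a measurable centered Gaussian process with covariance $\Phi$. For $x,x'\in G$, the mean of $f(x)f(x')$ is $2/\pi$ times the arcsine of the correlation. Since $t\arcsin t\ge t^2$, and $\Phi(x,x)\le3d$ on $G$, taking expectations gives $\int_G\int_G\Phi^2\le C\delta$.

Let $e(x,x')=\|x-x'\|-d=(D(x)-d)+(D(x')-d)-\Phi(x,x')$. As $|D-d|\le d$ on $G$, we get $\int_G\int_Ge^2\le C\delta$. For $x\in G$, the bounds on $G^c$ give

$$\Bigl|\int_Ge(x,x')\,d\nu(x')\Bigr|\le|D(x)-d|+C\delta .$$

Put $q(x)=\nu(G)^{-1}\int_G\|x-x'\|^2d\nu(x')$. Expanding $\|x-x'\|^2=d^2+2de+e^2$ shows that $\int_G|q-d^2|\,d\nu\le C\delta$.

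Let $z$ and $V$ be the mean and total variance of $\nu$ conditioned on $G$. Then $q(x)=\|x-z\|^2+V$, and the average of $q$ over $G$ is $2V$. Therefore $V=1+O(\delta)$, and the lemma follows. ∎

The following lemma is the main step. Put $k=\lfloor p^{1/3}\rfloor$ and $M=\lceil e^{p/k}\rceil$.

**Lemma 4.** *There is an absolute $\varepsilon>0$ such that the following holds for $p\ge p_0$. Attach a law $\nu_v$ with finite mean to each node of the $M$-ary tree of depth $k$, so that each parent law is the average of its children. Suppose the root density is bounded by $(v_pr_0^p)^{-1}$, and put $r_j=r_0M^{-j/p}$. Then*

$$\frac1{k+1}\sum_{j=0}^kM^{-j}\sum_{|v|=j}\frac{\Delta(\nu_v)}{m_pr_j}\ \ge\ 1+\varepsilon p^{-2/3}.$$

**Proof.** Take $r_0=1$. For large $p$, we have $r_j\in[1/3,1]$ and $r_{j-1}^2-r_j^2\ge1/(5k)$. A law at level $j$ has density at most $(v_pr_j^p)^{-1}$.

Choose a uniform random branch $w_0,\dots,w_k$, and then draw $X$ from $\nu_{w_k}$. Given $w_j$, the law of $X$ is $\nu_{w_j}$. Let $\delta(w_j)$, $G_j$ and $z_j$ be given by Lemma 3 with radius $r_j$, and put $\delta_j=E\delta(w_j)$.

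Suppose the conclusion fails. For fixed $\varepsilon$ and large $p$, this gives $\sum_j\delta_j\le2\varepsilon/k$. Hence some $\ell\in[k/2,k]$ satisfies $\delta_\ell\le4\varepsilon/k^2$.

*Part 1. Distances to and between the centers.* For $i\le j$, define

$$Z_j(x)=\|x-z_j\|^2-r_j^2,\qquad A_{ij}=\|z_i-z_j\|^2-(r_i^2-r_j^2).$$

Lemma 3 gives $E(|Z_j(X)|\wedge1)\le C\delta_j$. We claim that

$$|A_{ij}|\wedge1\le C\delta(w_j)+C\,E\bigl[|Z_i(X)|\wedge1\mid w_j\bigr].\tag{7}$$

This is clear if $\delta(w_j)>1/4$. Otherwise $\nu_{w_j}(G_j)\ge1/2$, and $\|x-z_j\|\le C_0$ on $G_j$ for an absolute $C_0$. If $\|z_i-z_j\|>C_0+2$, then $Z_i\ge1$ on $G_j$, and (7) holds. In the remaining case, $|Z_i|\le C$ on $G_j$. Moreover, $A_{ij}$ is the average of $Z_i-Z_j$ over $G_j$, because $z_j$ is the mean there. This proves (7).

Thus $E(|A_{ij}|\wedge1)\le C(\delta_i+\delta_j)$. By Markov's inequality, there is an absolute $C_1$ such that, with probability at least $1/2$,

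$$\sum_{j\le\ell}|Z_j(X)|\le\frac{C_1\varepsilon}k,\qquad|Z_\ell(X)|\le\frac{C_1\varepsilon}{k^2},\qquad\sum_{i<j\le\ell}|A_{ij}|\le C_1\varepsilon.\tag{8}$$

Here we take $C_1\varepsilon<1$, which allows the truncations to be dropped.

*Part 2. Near orthogonality.* Fix $w_\ell$ for which the third inequality in (8) holds. Put $d_j=z_j-z_{j-1}$ for $1\le j\le\ell$. Then $\|d_j\|^2=r_{j-1}^2-r_j^2+A_{j-1,j}$, and for $i<j$,

$$2\langle d_i,d_j\rangle=A_{i,j-1}+A_{i-1,j}-A_{ij}-A_{i-1,j-1}.$$

So the Gram matrix of the $d_j$ is a diagonal matrix with entries at least $1/(5k)$, plus an error matrix whose absolute entries sum to at most $5C_1\varepsilon$.

Let $J$ be the set of rows whose absolute error sum is at most $1/(10k)$. For small $\varepsilon$, we have $|J|\ge\ell-50C_1\varepsilon k\ge k/4$. By Gershgorin's theorem, the Gram matrix of $(d_j)_{j\in J}$ has all eigenvalues at least $1/(10k)$.

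*Part 3. Volume.* Let $T$ be the set of $x$ satisfying the first two inequalities in (8). The function $Z_{j-1}(x)-Z_j(x)$ is $2\langle x,d_j\rangle$ plus a constant. Hence, on $T$, the vector $(\langle x,d_j\rangle)_{j\in J}$ lies in a fixed $\ell_1$-ball of radius $C_1\varepsilon/k$. This ball has volume

$$\frac{(2C_1\varepsilon/k)^{|J|}}{|J|!}\le(C\varepsilon/k^2)^{|J|}.$$

Under $\gamma=N(z_\ell,r_\ell^2I_p/p)$, the same vector has covariance at least $I/(90pk)$. Since $p\le8k^3$, its density is at most $(Ck^2)^{|J|}$. Therefore $\gamma(T)\le(C\varepsilon)^{k/4}$ for small $\varepsilon$.

On $T$, the density of $\gamma$ is at least $(2\pi er_\ell^2/p)^{-p/2}e^{-C\varepsilon k}$. Also $v_p\ge(2\pi e/p)^{p/2}/(C\sqrt p)$. It follows that

$$\nu_{w_\ell}(T)\le\frac{\operatorname{vol}(T)}{v_pr_\ell^p}\le C\sqrt p\;e^{C\varepsilon k}(C\varepsilon)^{k/4}.$$

Choose $\varepsilon$ small and then $p_0$ large. The right side is then below $1/4$, which contradicts the probability bound for (8). ∎

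**Lemma 5.** *Under the assumptions of Definition 1, the upper and lower limits of $R_n$ almost surely equal those of $n^{1/p}EQ_n/(\kappa_pH)$.*

**Proof.** Deleting an observation decreases $L_n$ by a nonnegative amount, which is at most the total length of its incident edges. These decreases sum to at most $2L_n$, and each is at most $4\max_i\|X_i\|$. The Efron–Stein inequality bounds the variance by the expected sum of their squares (Boucheron et al., 2013, Theorem 3.1). Thus

$$\operatorname{Var}L_n\le8\,(nE\|X\|^2)^{1/2}(EL_n^2)^{1/2}.$$

It follows that $\operatorname{Var}L_n/(EL_n+n^{1-1/p})^2=O(n^{1/p-1/2})$. By the Borel–Cantelli lemma, $L_n-EL_n=o(EL_n+n^{1-1/p})$ almost surely along $n=\lfloor(1+\eta)^i\rfloor$, for each rational $\eta>0$.

Both $L_n$ and $EL_n$ are nondecreasing. After division by $n^{1-1/p}$, passing to this subsequence therefore changes their upper and lower limits by a factor of at most $1+\eta$. Let $\eta\to0$, and use the strong law $\hat\Delta_n\to\Delta$. ∎

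We now prove both parts of Theorem 1 together. For (i), take $k=0$ and $\lambda=1$, and use Lemma 2. For (ii), take $k$ as in Lemma 4 and $\lambda=1+\varepsilon p^{-2/3}$. Define

$$F(w)=w^{-1/p}\int_0^{1-w}\Delta(\nu_{[a,a+w]})\,da .$$

We first show that

$$\liminf_{w\to0}\frac1{k+1}\sum_{j=0}^kF(wM^{-j})\ge\lambda b_pH.\tag{9}$$

Let $\nu_u$ be the law of $X$ given $U=u$. Negative type implies $F(w)\ge w^{-1/p}\int_w^{1-w}\Delta(\nu_u)\,du$. This tends to infinity unless $X$ is a function of $U$. We may therefore assume $X=f(U)$.

For almost every $a$, the function $g\circ f$ is approximately continuous at $a$ and $t=g(f(a))\in(0,\infty)$. Fix such an $a$ and $\eta\in(0,1)$. Divide $[a,a+w]$ into $M^j$ equal intervals $I_{j,i}$, for $0\le j\le k$. For small $w$, each $I_{k,i}$ has a subset of relative measure exactly $1-\eta$ on which $g\circ f\le(1+\eta)t$.

Condition on $U$ lying in the union of these subsets. The resulting laws on the intervals $I_{j,i}$ form a tree as in Lemma 4, with root density at most $(1+\eta)t/((1-\eta)w)$. Each $\Delta(\nu_{I_{j,i}})$ is at least $(1-\eta)^2$ times its conditioned value. Applying the relevant lemma and letting $\eta\to0$, we get

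$$\liminf_{w\to0}\frac1{k+1}\sum_{j=0}^k(wM^{-j})^{-1/p}M^{-j}\sum_i\Delta(\nu_{I_{j,i}})\ge\lambda b_p\,g(f(a))^{-1/p}.$$

The integral of the $j$-th summand over $a\in[0,1-w]$ is at most $F(wM^{-j})$. Since $Eg(X)^{-1/p}=H$, Fatou's lemma proves (9).

For $n\ge4$, the interior intervals $[a,a+w]$ of $\mathcal I$ have intensity $(n-2)(n-3)(1-w)^{n-4}\,da\,dw$. Keeping only these in (2) gives

$$n^{1/p}EQ_n\ge\int_0^n\gamma_n(s)\,s^{1/p}F(s/n)\,ds,\qquad\gamma_n(s)=\frac{(n-2)(n-3)}{2n^2}\,s^2\Bigl(1-\frac sn\Bigr)^{n-4}.$$

Average this over the sizes $n_j=nM^j$, $0\le j\le k$. Restrict each integral to $[0,n]$, and bound each weight below by $\min_j\gamma_{n_j}(s)$, which tends to $s^2e^{-s}/2$. By (9) and Fatou's lemma,

$$\liminf_{n\to\infty}\frac1{k+1}\sum_{j=0}^kn_j^{1/p}EQ_{n_j}\ge\lambda\kappa_pH .$$

Together with Lemma 5, this proves (i) and (ii). ∎

### Proof of Theorem 2: The construction

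Throughout, $p$ is large. Put

$$\rho=2^{-1/p},\qquad K=p\lceil3\log_2p\rceil,\qquad W=\lceil K^{1/3}\rceil,\qquad s(u)=\tfrac12(\|u\|^2-p).$$

Then $\rho^{-K}$ is an integer in $[p^3,2p^3]$, and $W/p=O\bigl(p^{-2/3}(\log p)^{1/3}\bigr)$.

Consider a binary branching random walk $(z_v)$ of depth $K$, started at $0$. Its steps are independent, and those into generation $i$ have law $N(0,(\rho^{2i-2}-\rho^{2i})I_p)$. For a fixed $x$, put $S_v=s((x-z_v)/\rho^{|v|})$. Call a leaf *good for $x$* if $|S|\le3W$ along its branch and $|S|\le W$ at the leaf.

**Lemma 6.** *If $|s(x)|\le W+1$, then a good leaf for $x$ exists with probability at least $e^{-C_2W}$, where $C_2$ is absolute.*

**Proof.** Along one branch, write $a_i=(x-z_i)/\rho^i$ and $S_i=s(a_i)$. Let $\phi_i$ be the density of $N(0,\rho^{2i}I_p)$. Then

$$\phi_i(x-z_i)/\phi_{i-1}(x-z_{i-1})=2e^{S_{i-1}-S_i}.$$

By the convolution formula for normal densities, this ratio has conditional mean one. The product of the ratios defines a new law $\tilde P$ for the branch. Under $\tilde P$,

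$$a_i=\rho a_{i-1}+\sqrt{1-\rho^2}\,\xi_i,$$

with independent standard normal vectors $\xi_i$. Consequently,

$$S_i-S_{i-1}=-(1-\rho^2)S_{i-1}+\rho\sqrt{1-\rho^2}\,\|a_{i-1}\|\,\zeta_i+\tfrac12(1-\rho^2)(\|\xi_i\|^2-p),$$

where the $\zeta_i=\langle a_{i-1},\xi_i\rangle/\|a_{i-1}\|$ are independent standard normal variables.

Divide the $K$ steps into at most $W$ blocks with lengths in $[W^2,2W^2]$. Consider a block with initial value $S_*$, where $|S_*|\le W+1$, and stop at the first exit from $[-3W,3W]$.

Up to that time, the total drift is $O(W^3/p)=o(W)$. The coefficient of $\zeta_i$ is $\sqrt{2\log2}+O(W/p)$, and the last term has variance $O(1/p)$. By Doob's inequality, with probability $1-o(1)$, the process $S-S_*$ stays within $W/4$ of the walk $\sqrt{2\log2}\sum\zeta_i$ up to and including the stopping time.

This Gaussian walk stays within $W/4$ of the straight line from $0$ to $-S_*$ with probability bounded below by an absolute constant. Indeed, after scaling, it suffices that a Brownian motion with bounded variance stays within $1/4$ of a line of slope at most 2 in absolute value on $[0,1]$.

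On the intersection of the two events there is no exit, and the block ends with $|S|\le W/2$. The Markov property now gives $\tilde P(\text{good})\ge e^{-CW}$.

Let $Z=\sum_{v\text{ good}}e^{S_0-S_v}$, so that $EZ=\tilde P(\text{good})$. Group the pairs of leaves by their last common ancestor $y$. The two subtrees below $y$ are conditionally independent, and $\sum_{|v|=i}e^{S_0-S_v}$ is a martingale with mean one. Hence

$$EZ^2\le\sum_{i=0}^KE\sum_{|y|=i}e^{2(S_0-S_y)}1\{|S_y|\le3W\}\le(K+1)e^{4W+1}.$$

The bound $P(Z>0)\ge(EZ)^2/EZ^2$ completes the proof. ∎

Call $A$ *admissible at scale $\sigma$ with center $z$* if it is a nonempty finite union of half-open cubes of the grid $(\sigma/p)\mathbb Z^p$, and $|s((x-z)/\sigma)|\le W+1$ on $A$. Put $r_*=\sqrt{p+6W+2}$.

**Lemma 7.** *If $A$ is admissible at scale $\sigma$, then there are nested Borel partitions $\mathcal P_0=\{A\},\mathcal P_1,\dots,\mathcal P_K$ with the following properties.*

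*(a) $|\mathcal P_i|\le e^{CW}2^i$, and each cell of $\mathcal P_i$ lies within $r_*\sigma\rho^i$ of a center.*

*(b) Each cell of $\mathcal P_K$ is admissible at scale $\sigma\rho^K$.*

*(c) $|\mathcal P_K|\le e^{CW}\operatorname{vol}(A)\,(2\pi e\sigma^2\rho^{2K})^{-p/2}$.*

**Proof.** Take $\sigma=1$. Divide $A$ into grid cubes of side $\rho^K/p$, which we call small cubes. There are at most $e^{p^2}$ of them. Start $N=\lceil2p^2e^{C_2W}\rceil$ independent branching random walks at the center $z$ of $A$. By Lemma 6, with probability at least $1-e^{-p^2}$, the midpoint of every small cube has a good leaf.

On this event, choose one such leaf for each small cube. For $i\ge1$, group the small cubes by the generation-$i$ ancestor of their leaf, and use its position as the center. Moving from a midpoint to another point of the same small cube changes each $S_i$ by at most 1. This proves (a) and (b).

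For (c), we count only the leaves that can be used. Such a leaf lies within $\rho^K\sqrt{p+2W}\le p^{-2}$ of $A$. Let $A^+$ be the $p^{-2}$-neighborhood of $A$. Since $A$ is a union of cubes of side $1/p$,

$$\operatorname{vol}(A^+)\le(1+2/p)^p\operatorname{vol}(A)\le e^2\operatorname{vol}(A).$$

On $A^+$ we have $s(x-z)\ge-W-2$. Each leaf has law $N(z,(1-\rho^{2K})I_p)$, whose density on $A^+$ is at most $2e^{W+2}(2\pi e)^{-p/2}$. So the expected number of leaves in $A^+$ is at most

$$2e^{W+4}N\,2^K(2\pi e)^{-p/2}\operatorname{vol}(A).$$

With probability at least $1/2$, the number is at most twice this bound. The two events therefore occur together with positive probability. Since $2^K=\rho^{-pK}$, this gives (c). ∎

*Part 1. An order on an admissible set.* Apply Lemma 7 to $A$, then to every cell of $\mathcal P_K$, and so on. This gives nested partitions $\mathcal P_i$ for all $i\ge0$, with radii at most $r_*\sigma\rho^i$.

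The bound in (c) is additive in volume, so its factor $e^{CW}$ does not accumulate. Summing (c) over the cells of $\mathcal P_{(j-1)K}$ bounds $|\mathcal P_{jK}|$, and (a) then covers the next $K$ levels. We obtain

$$|\mathcal P_i|\le e^{CW}\operatorname{vol}(A)(2\pi e\sigma^2)^{-p/2}\,2^i\qquad(i\ge K).\tag{10}$$

Integrating the density of $N(z,\sigma^2I_p)$ over $A$ gives $\operatorname{vol}(A)\le e^{W+1}(2\pi e\sigma^2)^{p/2}$. Hence also

$$|\mathcal P_i|\le e^{CW}2^i\qquad(i\ge0).\tag{11}$$

Order the children of each cell arbitrarily. The diameters tend to zero, so this defines a lexicographic linear order on $A$. Assign to the cells nested closed subintervals of $[0,1]$, disjoint at each level, arranged in the same order, and with lengths tending to zero. This realizes the order by a Borel injection $A\to[0,1]$.

At most $|\mathcal P_j|$ consecutive pairs of level-$i$ cells have their last common ancestor at level $j-1$. The centers of such a pair are at most $4r_*\sigma\rho^{j-1}$ apart. By (4), for every law on $A$ and every $i$,

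$$EL_n\le\sqrt2\,nr_*\sigma\rho^i+4r_*\sigma\sum_{j=1}^i\rho^{j-1}|\mathcal P_j| .$$

Suppose that $|\mathcal P_j|\le V2^j$. Take the largest $i\ge0$ with $V2^i\le n/p$, or $i=0$ if there is none. Then $\rho^i\le(2pV/n)^{1/p}$, and the second term is at most $C/p$ times the first. Using (11) and (10) in turn gives

$$EL_n\le(1+CW/p)\sqrt{2p}\;\sigma\,n^{1-1/p},\tag{12}$$

$$EL_n\le(1+CW/p)\sqrt{p/(\pi e)}\,\operatorname{vol}(A)^{1/p}n^{1-1/p}+C_A.\tag{13}$$

The constant $C_A$ accounts for the first $K$ levels and does not depend on $n$.

*Part 2. An order on $\mathbb R^p$.* For $l\in\mathbb Z$, put

$$\tau_l=\Bigl(\frac{p+1}{p-1}\Bigr)^{l/2},\qquad T_l=\{x:(p-1)\tau_l^2\le\|x\|^2<(p+1)\tau_l^2\}.$$

These shells partition $\mathbb R^p\setminus\{0\}$. Let $A_l$ be the union of the grid cubes of side $\tau_l/p$ that meet $T_l$. It is admissible at scale $\tau_l$ with center $0$. On $T_l$, let $\psi_p$ be $l$ plus half the injection constructed for $A_l$. Set $\psi_p(0)=3/4$. Then $\psi_p$ is a Borel injection.

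Let $\pi_l=P(X\in T_l)$. The edge of the sample path that enters $T_l$ has length at most $3\sqrt p\,\tau_l$. Conditioning on the number of observations in each shell, and using (12) and Jensen's inequality, we get

$$EL_n\le\sum_l\Bigl[(1+CW/p)\sqrt{2p}\,\tau_l(n\pi_l)^{1-1/p}+3\sqrt p\,\tau_l\min(1,n\pi_l)\Bigr].\tag{14}$$

The weights $\omega_l=\min(\tau_l,\tau_l^{-1})$ have sum at most $Cp$. Hölder's inequality with these weights gives

$$\sum_l\tau_l\pi_l^{1-1/p}\le(Cp)^{1/p}\,E\max\Bigl(1,\frac{\|X\|^2}{p-1}\Bigr)<\infty.\tag{15}$$

*Part 3. The limit.* Let $L_{n,l}$ be the length of the path within $T_l$, including its entering edge. Fix $j$ and apply (13) to each cell $B$ of the partition $\mathcal P_{jK}$ of $A_l$. The edges between different cells have bounded total length. Therefore

$$\limsup_n\frac{EL_{n,l}}{n^{1-1/p}}\le(1+CW/p)\sqrt{\frac p{\pi e}}\sum_B\operatorname{vol}(B)^{1/p}P(X\in B\cap T_l)^{1-1/p}.$$

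The sum equals $\int_{A_l}g_j^{1-1/p}$, where $g_j$ is the cellwise average of $g1_{T_l}$. The cell diameters tend to zero, so $g_j\to g1_{T_l}$ in $L^1(A_l)$. As $A_l$ is bounded, the sum converges to $\int_{T_l}g^{1-1/p}$.

The estimates leading to (14) also show that $EL_{n,l}/n^{1-1/p}\le C\sqrt p\,\tau_l\pi_l^{1-1/p}$. This bound is summable by (15), so we may sum the upper limits over $l$. By (1),

$$\limsup_nn^{1/p}EQ_n\le(1+CW/p)\,\kappa_pH .$$

Lemma 5 completes the proof. ∎

### Proof of Proposition 1: The normal distribution

The triangle inequality through each sample point gives $Q_n\le2\hat\Delta_n$. Also $\operatorname{Var}\hat\Delta_n\le(2/n)\operatorname{Var}\|X_1-X_2\|\le4/n$ and $\Delta=\sqrt{2p}\,(1+O(1/p))$. Therefore

$$E\Bigl|\frac{Q_n}{\hat\Delta_n}-\frac{Q_n}\Delta\Bigr|\le\frac{2E|\hat\Delta_n-\Delta|}{\Delta}\le\frac C{\sqrt{np}}\le\frac{Cn^{-1/p}}{\sqrt p}.$$

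It remains to compare $EQ_n$ with $\sqrt{2p}\,n^{-1/p}$.

*Lower bound.* Let $Y$ be arbitrary and $G=\{x:\|x\|^2\ge p-2\sqrt{p\log p}\}$. The Chernoff bound gives $P(X\notin G)\le1/p$. On $G$, the density is at most $t=(2\pi e)^{-p/2}e^{\sqrt{p\log p}}$.

Put $w_I=P(U\in I,X\in G)$. Restricting the integrals in (2) to $G\times G$ and using Lemma 2 gives

$$EQ_n\ge\frac n2\,b_pt^{-1/p}\,E\sum_{I\in\mathcal I}w_I^{2+1/p}.$$

By (2), $\binom n2E\sum_Iw_I^2$ is the expected number of adjacent pairs with both points in $G$. This is at least $n-1-2n/p\ge(n-1)(1-4/p)$. Jensen's inequality for $y\mapsto y^{1+1/(2p)}$ now gives

$$EQ_n\ge(1-4/p)\,b_p(tn)^{-1/p}=\sqrt{2p}\,n^{-1/p}\Bigl(1+O\bigl(\sqrt{\log p/p}\bigr)\Bigr).$$

*Upper bound.* Let $Y=\psi_p(X)$. If $n<p^3$, then $n^{-1/p}=1+O(\log p/p)$. With $\varphi(x)=x$, the right side of (3) is at most $2(n-1)p+2n\sqrt{2p}$. Hence $EQ_n\le\sqrt{2p}\,(1+Cp^{-1/2})$, which suffices.

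If $n\ge p^3$, use (14). The right side of (15) is $1+O(p^{-1/2})$. The Cauchy–Schwarz inequality with the weights $\omega_l$ gives $\sum_l\tau_l\sqrt{\pi_l}\le C\sqrt p$. Since $\min(1,y)\le\sqrt y$, the entering edges contribute at most $Cp\sqrt n\le Cn^{1-1/p}$. Thus $EQ_n\le\sqrt{2p}\,n^{-1/p}(1+Cp^{-1/2})$. ∎

### Proof of Proposition 2: The uniform distribution

By Rogers (1957), $\mathbb R^p$ has a periodic covering by equal balls with density at most $p\log p+p\log\log p+5p$. So, for large $p$ and sufficiently small $r$, the cube is covered by at most $N=\lfloor p^2/(v_pr^p)\rfloor$ balls of radius $r$. After projection, we may assume that their centers lie in the closed cube. For $r$ small enough, these centers can be joined by a path of length at most $\Lambda=C\sqrt p\,N^{1-1/p}$ (Few, 1955). Take $r<1$ so small that also $\Lambda\ge16p^{3/2}$.

Let $q=\lceil p^{3/2}/r\rceil$, and divide the cube into $q^p$ equal subcubes. Assign each subcube to a ball containing its midpoint. The whole subcube is then within $r(1+1/p)$ of that center. List the subcubes ball by ball, following the path. Repeating this pattern inside every subcube defines an order, and hence a Borel injection $\psi$ as before.

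Use a scaled copy of the centers in each cube of side $q^{-j}$. Within these cubes, the path through the centers has total length at most $\Lambda q^{(p-1)j}$. Grouping the transitions between cubes by their last common ancestor bounds their total length by

$$\sum_{i=1}^jq^{(p-1)(i-1)}(\Lambda+4rq^p)\le q^{(p-1)j}(\Lambda+8rq)\le2\Lambda q^{(p-1)j}.$$

For $n=pNq^{pj}$, inequality (4) therefore gives

$$\frac{EL_n}{n^{1-1/p}}\le\sqrt2\,(1+1/p)\,(p^3/v_p)^{1/p}+Cp^{-1/2}\le\kappa_p(1+C\log p/p).$$

Here $H=1$, so letting $j\to\infty$ and applying Lemma 5 completes the proof. ∎
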